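# How many regularizers can leave-one-out cross validation compare? Sharp error bounds in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out cross validation (LO) estimates the out-of-sample error of one regularized generalized linear model with mean squared error $O(1/n)$, even when the number of features $p$ exceeds the sample size $n$. Its purpose, however, is to choose among many regularizers. We determine how many it can compare. For sub-Gaussian features and any $M$ strongly convex regularizers, we prove that all $M$ estimates are simultaneously accurate to order $\sqrt{\log M\,\log\log M/n}$. Neither the loss nor the regularizers need to be smooth, and no model for the responses is assumed. In particular, LO can tune $o(n/\log^2 n)$ hyperparameters. The bound is dimension-free, and we show that it is sharp, including the iterated logarithm. Thus LO is reliable for every library of $M$ regularizers exactly when $\log M=o(n/\log n)$. If only the covariance of the features is controlled, as in the existing second-moment theory, the sharp rate is $\sqrt{M/n}$, and $n$ regularizers suffice to mislead LO on every dataset.

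## 1 Introduction

A risk estimate is rarely computed once. It is computed for many candidate models, and the model with the smallest estimate is kept. This search is itself a form of fitting, and with enough candidates it fits the noise in the estimate [CT10]. We ask how large the search can be before this happens to LO.

Let $D=\{(y_1,x_1),\dots,(y_n,x_n)\}$ be independent draws from a distribution $q$ on $\mathbb R\times\mathbb R^p$. For a loss $\ell$, a regularizer $r$ and a set $B\subset[n]$ of omitted observations, define
$$
\hat\beta_{/B}\triangleq\arg\min_{\beta\in\mathbb R^p}\Big\{\sum_{i\notin B}\ell(y_i\mid x_i^\top\beta)+r(\beta)\Big\}.\tag{1}
$$
Any tuning parameter is absorbed in $r$. We write $\hat\beta$ when $B=\emptyset$ and $\hat\beta_{/i}$ when $B=\{i\}$. Given an error function $\phi$ and a new sample $(y_o,x_o)\sim q$, set
$$
\mathrm{Err}_{\rm out}(r)\triangleq\mathbb E\big[\phi(y_o,x_o^\top\hat\beta)\mid D\big],\qquad
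\mathrm{LO}(r)\triangleq\frac1n\sum_{i=1}^n\phi(y_i,x_i^\top\hat\beta_{/i}).
$$
A *library* is a set $\mathcal R$ of regularizers fixed before the data are seen. If $\hat r$ minimizes LO over $\mathcal R$, then
$$
\mathrm{Regret}\triangleq\mathrm{Err}_{\rm out}(\hat r)-\inf_{r\in\mathcal R}\mathrm{Err}_{\rm out}(r)\le2\sup_{r\in\mathcal R}|\mathrm{LO}(r)-\mathrm{Err}_{\rm out}(r)|.\tag{2}
$$

Motivated by the choice of $r$, Rahnama Rad, Zhou and Maleki [RZM20] proved that $\mathbb E(\mathrm{LO}-\mathrm{Err}_{\rm out})^2\le C_v/n$ for one regularizer when $p$ is proportional to $n$. For a library of size $M$, their theorem bounds (2) by $O_p(\sqrt{M/n})$. This says nothing about a $\sqrt n\times\sqrt n$ grid for two hyperparameters. A fresh test set of size $n$ would give $O_p(\sqrt{\log M/n})$.

In this paper we find where LO lies between these two rates. The answer depends on the tails of the features.

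| Setting | Worst-case regret | Regret always vanishes iff |
|---|---|---|
| LO, assumptions of [RZM20] (Theorem 2) | $\sqrt{M/n}$ | $M=o(n)$ |
| LO, sub-Gaussian features (Theorems 1 and 3) | $\sqrt{\log M\,\log\log M/n}$ | $\log M=o(n/\log n)$ |
| Fresh test set of size $n$ (classical) | $\sqrt{\log M/n}$ | $\log M=o(n)$ |

In the second row, the upper bound covers both $p\asymp n$ and $p\gg n$. The matching lower bound holds for $\log M\ge\log^2n$ and uses $p\asymp n^3$. So for sub-Gaussian features LO is almost as hard to overfit as $n$ new observations, although the training error can be off by a constant.

### 1.1 Notation

Let $X$ be the matrix with rows $x_i^\top$. We use $\|\cdot\|$ for the Euclidean and operator norms. The sub-Gaussian norm is $\|Z\|_{\psi_2}\triangleq\inf\{\sigma>0:\mathbb Ee^{Z^2/\sigma^2}\le2\}$. We write $\xi_i\triangleq(y_i,x_i)$, $D_{/B}\triangleq\{\xi_i:i\notin B\}$ and $qf\triangleq\int f\,dq$. Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on the numbers $\kappa,\nu$ of Section 2.1.

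### 1.2 Earlier bounds for LO and the ideas we borrow

The second-moment bound of [RZM20] has been extended to nonsmooth penalties [ZARM24] and to $K$-fold cross validation [ZRM26]. Approximate LO for general convex penalties is analyzed in [B25]. These works treat one regularizer at a time. Uniform consistency of LO is known along particular one-parameter paths, such as ridge regression [PWRT21] and gradient descent for least squares [PWT24]. Avelin and Viitasaari [AV22] obtain concentration from a log-Sobolev inequality and bounds on derivatives with respect to the data. We have neither here.

Exponential bounds under uniform stability were developed in [FV19, BKZ20], and recently made sharp by Nguyen-Cung and Nguyen [NN26]. If one observation changes every loss value by at most $\gamma$, the error at confidence $1-e^{-u}$ is $O(\gamma u+\sqrt{u/n})$. In our regime $\gamma$ is of order one. Even if $\gamma$ could be replaced by the typical change $n^{-1/2}$, the bound would be $u/\sqrt n$, which is vacuous at $u=\sqrt n$.

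Our upper bound uses two ideas from this literature. One is the dyadic deletion of observations in [FV19, BKZ20]. The other, due to [NN26] on the discrete cube, is to read the mean of a product as an expected number of fixed points. We implement it on a general sample space with the Poisson sampling scheme of [LE18].

Our lower bounds use convex interpolation [THG17], a checksum in the style of [VT65], and noise-resistant randomized rounding in the spirit of [KORW08]. Artificial learning rules that defeat LO go back at least to [KR99]. Here the rules must also solve (1) with a strongly convex $r$.

## 2 Main results

### 2.1 Our assumptions

Fix $\kappa\ge1$ and $\nu>0$. Our upper bounds hold for finite $n$ and $p$.

**Assumption 1.** For all $v\in\mathbb R^p$, $\|x^\top v\|_{\psi_2}\le\kappa\|v\|/\sqrt n$. Moreover, $\mathbb E\exp(n\|x\|^2/\kappa^2)\le e^n$.

This is the scaling of [RZM20], in which $\|x\|$ is of order one and $\|\hat\beta\|$ is of order $\sqrt n$. The coordinates of $x$ may be dependent or discrete. The second condition holds in any dimension if $\|x\|\le\kappa$.

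When $p=O(n)$, the second condition follows from the first after enlarging $\kappa$. Indeed, a $\frac12$-net of the sphere gives $\mathbb E\exp(n\|x\|^2/4\kappa^2)\le2\cdot5^p$, and Jensen's inequality does the rest. So the Gaussian designs of [RZM20] are covered.

**Assumption 2.** There is a function $a(y)\ge1$ with $\|a(y)\|_{\psi_2}\le\kappa$ such that the following hold. The loss $\ell(y\mid z)$ is finite and convex in $z$, and its subgradients at $z$ are bounded in absolute value by $\kappa(a(y)+|z|)$. The error function satisfies
$$
|\phi(y,0)|\le a(y)^2,\qquad|\phi(y,z)-\phi(y,z')|\le\big(a(y)+|z|+|z'|\big)|z-z'|.
$$

Nothing is assumed about how $y$ depends on $x$.

**Example 1.** For the logistic and hinge losses with binary labels and $\phi=\ell$, take $a=1$.

**Example 2.** For the square, Huber, pseudo-Huber, absolute and quantile losses with sub-Gaussian $y$ and $\phi=\ell$, take $a(y)=1+|y|$.

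**Assumption 3.** The regularizer $r:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is proper and closed, $r-\frac\nu2\|\cdot\|^2$ is convex, and the minimizer of $r$ has norm at most $\kappa\sqrt n$.

**Example 3.** A ridge term plus any seminorm satisfies Assumption 3. This includes the $\ell_1$, group, fused, sorted-$\ell_1$ and nuclear penalties. Any closed convex constraint containing the origin may be added.

### 2.2 Main theorem

**Theorem 1.** If Assumptions 1, 2 and 3 hold, then for every $1\le u\le n$,
$$
\mathbb P\left(|\mathrm{LO}(r)-\mathrm{Err}_{\rm out}(r)|>C\sqrt{\frac{u\log(eu)}{n}}\right)\le5e^{-u}.
$$

Section B of the supplementary material contains the proof. At fixed $u$ the theorem recovers the rate $n^{-1/2}$ of [RZM20], with no logarithmic loss.

The idea is as follows. For independent summands, Chernoff's method uses that a product of tilted densities has mean one. For LO, the $i$th density depends on all the other observations. The mean of the product is then the expected number of equilibria of a random sampling scheme.

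Two equilibria that differ in $m$ observations have held-out predictions that differ by about $\sqrt{m\log m/n}$. This makes distant equilibria unlikely, and only $m\lesssim u$ matters. That is why the logarithm is $\log u$ and not $\log n$.

A union bound and (2) give our main consequence.

**Corollary 1 (Choosing a regularizer).** Suppose Assumptions 1 and 2 hold, and $\mathcal R$ consists of $M$ regularizers satisfying Assumption 3. Let $\varepsilon\in(0,1)$ and $u\triangleq\log(5M/\varepsilon)\le n$. With probability at least $1-\varepsilon$,
$$
\tfrac12\,\mathrm{Regret}\le\max_{r\in\mathcal R}|\mathrm{LO}(r)-\mathrm{Err}_{\rm out}(r)|\le C\sqrt{\frac{u\log(eu)}n}.
$$

The second inequality protects any choice from $\mathcal R$, however it uses the data. For instance, suppose $k$ features are screened on the full dataset, outside the cross validation loop, and a ridge-regularized model is fitted on them. Then $\log M\le k\log p$, so LO remains consistent whenever $k\log p=o(n/\log n)$.

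### 2.3 Extensions

The same conclusion holds for a continuum of regularizers. Let $r_0$ satisfy Assumption 3 with minimizer $0$. Fix $A\ge0$, and let $r_1,\dots,r_d$ be convex with $0\le r_k(\beta)\le n^A(\|\beta\|+\|\beta\|^2)$. Define
$$
r_\lambda\triangleq r_0+\sum_{k=1}^d\lambda_kr_k,\qquad\lambda\in[0,n^A]^d.
$$

**Corollary 2 (Tuning many hyperparameters).** Suppose Assumptions 1 and 2 hold, $n\ge2$ and $1\le d\le cn/\log n$. With probability at least $1-1/n$,
$$
\sup_\lambda|\mathrm{LO}(r_\lambda)-\mathrm{Err}_{\rm out}(r_\lambda)|\le C\log n\,\sqrt{d/n}.
$$
Here $C$ and $c$ may also depend on $A$.

This is proved in Section C. As an example, take logistic regression with a ridge term and a separate group-lasso weight for each of $o(n/\log^2n)$ groups. Minimizing LO over all the weights is asymptotically as good as minimizing the unknown out-of-sample error.

## 3 Sharpness of the bounds

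Theorem 1 of [RZM20] applies, in particular, under the following conditions:

- The features have mean zero and covariance at most $(\rho/p)I$.
- The functions $\ell$ and $\phi$ are smooth and Lipschitz, and $\ell$ is convex.
- The regularizer is smooth and strongly convex.

It gives $\mathbb E(\mathrm{LO}-\mathrm{Err}_{\rm out})^2\le C_v/n$. The constant $C_v$ depends only on $\rho$, $n/p$, the Lipschitz and convexity constants, and $\mathbb E\,\mathrm{Var}[\phi(y_o,x_o^\top\hat\beta_{/1})\mid D_{/1}]$.

Since LO averages $n$ terms, one might expect these conditions to imply light tails as well. They do not.

**Theorem 2.** Let $4\le M\le n$, $p=n+1$ and $\ell(y\mid z)=\phi(y,z)=-yz$. There are a distribution with $y=\pm1$, $\|x\|^2\le2$, $\mathbb Ex=0$ and $\mathrm{Cov}(x)=I/n$, and a library of at most $M$ infinitely differentiable $\frac15$-strongly convex regularizers, with the following properties. Each regularizer satisfies the assumptions of [RZM20] with $C_v$ bounded by an absolute constant. For **every** dataset in the support and every minimizer $\hat r$ of LO,
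$$
\mathrm{Regret}\ge c\sqrt{M/n},
$$
where $c>0$ is absolute.

The proof is in Section E. By (2), some member of this library has $|\mathrm{LO}-\mathrm{Err}_{\rm out}|\ge\frac c2\sqrt{M/n}$ with probability at least $1/M$. Hence Chebyshev's inequality cannot be improved under those assumptions.

In the construction, each regularizer guesses a checksum of the dataset. The one that guesses correctly can subtract the checksum of the $n-1$ observations it sees, and so learn about the omitted one.

Sub-Gaussian features rule out this trick. A weaker version survives, and it shows that the iterated logarithm in Corollary 1 is necessary.

**Theorem 3.** Let $\ell(y\mid z)=\phi(y,z)=(1-yz)_+$. There are absolute constants $\kappa,\nu,c,n_0$ such that the following holds for $n\ge n_0$ and $\log^2n\le\log M\le n/\log n$. There are a distribution with $p\le65n^3$ and a library of at most $M$ regularizers, satisfying Assumptions 1, 2 and 3, such that with probability at least $0.9$ every minimizer of LO has
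$$
\mathrm{Regret}\ge c\sqrt{\frac{\log M\,\log\log M}{n}}.
$$

The proof is in Section F. The regularizers round the sum of the signed features at $J\asymp\log\log M$ resolutions. Each resolution uses a fraction $1/J$ of the available $\log M$ bits and lowers LO by about $\sqrt{\log M/(Jn)}$. The $J$ gains add up while the fit remains stable.

## 4 Conclusion

For sub-Gaussian features, LO can compare $\exp(o(n/\log n))$ strongly convex regularizers, and in the worst case no more. Under a covariance bound alone the limit is $o(n)$. Mean squared error cannot distinguish these two situations, which differ exponentially in how much tuning they allow.

Our results have limits. Theorem 1 needs strong convexity and a sub-Gaussian $a(y)$, so it covers neither the pure lasso nor Poisson responses. The regularizers in the lower bounds are constructed for the purpose. We do not know whether the factor $\log\log M$ is needed when $p=O(n)$, or when $\log M<\log^2n$.

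## References

[AV22] B. Avelin and L. Viitasaari. Concentration inequalities for leave-one-out cross validation. arXiv:2211.02478.

[B25] P. C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference, I and II. arXiv:2501.02624 and arXiv:2611.21877.

[BKZ20] O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT, 2020.

[CT10] G. Cawley and N. Talbot. On over-fitting in model selection and subsequent selection bias in performance evaluation. JMLR, 2010.

[FV19] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. COLT, 2019.

[KORW08] G. Kindler, R. O'Donnell, A. Rao and A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS, 2008.

[KR99] M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. Neural Computation, 1999.

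[LE18] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.

[LP17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[NN26] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.

[PWRT21] P. Patil, Y. Wei, A. Rinaldo and R. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. AISTATS, 2021.

[PWT24] P. Patil, Y. Wu and R. Tibshirani. Failures and successes of cross-validation for early-stopped gradient descent. AISTATS, 2024.

[RZM20] K. Rahnama Rad, W. Zhou and A. Maleki. Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. AISTATS, 2020.

[THG17] A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming, 2017.

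[V18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[VT65] R. Varshamov and G. Tenengolts. Codes which correct single asymmetric errors. Avtomatika i Telemekhanika, 1965.

[ZARM24] H. Zou, A. Auddy, K. Rahnama Rad and A. Maleki. Theoretical analysis of leave-one-out cross validation for non-differentiable penalties under high-dimensional settings. arXiv:2402.08543.

[ZRM26] H. Zou, K. Rahnama Rad and A. Maleki. A stability theory of cross-validation: bias and variance in high dimensions. arXiv:2612.22189.

# Supplementary Material

## A Background material

We use the following standard facts.

- **Sub-Gaussian variables** [V18, Chapter 2]. Let $\|Z\|_{\psi_2}\le\sigma$. Then $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{C\theta^2\sigma^2}$ for all $\theta$. If $|Y|\le Z^2$, then $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{Cs^2\sigma^4}$ for $|s|\le c/\sigma^2$.
- **Mecke equation** [LP17, Theorem 4.1]. For a Poisson process $\Pi$ with $\sigma$-finite intensity $\mu$ and a measurable $h\ge0$, we have $\mathbb E\sum_{\omega\in\Pi}h(\omega,\Pi)=\int\mathbb E\,h(\omega,\Pi\cup\{\omega\})\,\mu(d\omega)$.

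Write $a_i\triangleq a(y_i)$, and let $\mathcal G$ be the set of datasets with $\|X\|\le R$ and $\sum_ia_i^2\le R^2n$. The next lemma is a standard decoupling argument.

**Lemma 1.** There is $R=R(\kappa)$ such that $\mathbb P(D\notin\mathcal G)\le e^{-n}$.

*Proof.* Let $\mathcal N$ be a $\frac14$-net of the unit sphere of $\mathbb R^n$ with $|\mathcal N|\le9^n$. Fix $v\in\mathcal N$ and $I\subset[n]$. Let $e$ be the unit vector along $\sum_{j\notin I}v_jx_j$, or $0$ if that sum vanishes. Given the rows outside $I$, the variable $Z_{v,I}\triangleq\sum_{i\in I}v_ix_i^\top e$ has mean of size at most $C$, and its centered version has $\psi_2$ norm at most $C/\sqrt n$.

Take a union bound over the at most $18^n$ pairs $(v,I)$, and apply Markov's inequality to $e^{n\|x_i\|^2/\kappa^2}$ and $e^{\sum_ia_i^2/\kappa^2}$. With probability at least $1-e^{-n}$, all $|Z_{v,I}|$, all $\|x_i\|$ and $\frac1n\sum_ia_i^2$ are at most $C$. On this event, for $v\in\mathcal N$,
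$$
\|X^\top v\|^2=\sum_iv_i^2\|x_i\|^2+\frac4{2^n}\sum_I\Big\langle\sum_{i\in I}v_ix_i,\sum_{j\notin I}v_jx_j\Big\rangle\le C+C\|X\|.
$$
Since $\|X\|\le\frac43\max_{v\in\mathcal N}\|X^\top v\|$, we obtain $\|X\|\le C$. ∎

## B Proof of Theorem 1

For $\xi=(y,x)$ let $f_i^D(\xi)\triangleq\phi(y,x^\top\hat\beta_{/i})$. As in [RZM20], write $\mathrm{LO}-\mathrm{Err}_{\rm out}=V_1+V_2$, where
$$
V_1\triangleq\frac1n\sum_i\big(f_i^D(\xi_i)-qf_i^D\big),\qquad V_2\triangleq\frac1n\sum_iqf_i^D-\mathrm{Err}_{\rm out}.
$$
The theorem follows from Lemma 1 and the two bounds
$$
|V_2|\le C/\sqrt n\quad\text{on }\mathcal G,\tag{3}
$$
$$
\mathbb P\Big(D\in\mathcal G,\ |V_1|>C\sqrt{u\log(eu)/n}\Big)\le4e^{-u}.\tag{4}
$$

### B.1 Deleting a set of observations

**Lemma 2.** Let $D\in\mathcal G$ and $h_F\triangleq\sum_{i\in F}[a_i^2+(x_i^\top\hat\beta_{/F})^2]$. There are numbers $\alpha_1,\dots,\alpha_n$ such that, for all $B,F\subset[n]$,
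$$
\|\hat\beta_{/B}\|\le C\sqrt n,\qquad\|\hat\beta_{/B}-\hat\beta\|^2\le C\sum_{i\in B}\alpha_i^2,\qquad\sum_{i\in F}\alpha_i^2\le Ch_F.
$$

*Proof.* Let $G_B$ be the objective in (1). By strong convexity, $g\in\partial G_B(\beta)$ implies $\|\beta-\hat\beta_{/B}\|\le\|g\|/\nu$.

Let $B\subset F$, and let $\gamma_i$ be a subgradient of $\ell(y_i\mid\cdot)$ at $x_i^\top\hat\beta_{/F}$. Then $\sum_{i\in F\setminus B}\gamma_ix_i\in\partial G_B(\hat\beta_{/F})$. Since $\|X\|\le R$, Assumption 2 gives
$$
\|\hat\beta_{/B}-\hat\beta_{/F}\|^2\le Ch_F.\tag{5}
$$
For $F=[n]$, the vector $\hat\beta_{/F}$ minimizes $r$, so $h_{[n]}\le Cn$ by Assumption 3. This proves the first claim.

The losses are finite, so the optimality condition provides subgradients $\alpha_i$ of $\ell(y_i\mid\cdot)$ at $x_i^\top\hat\beta$ with $-\sum_i\alpha_ix_i\in\partial r(\hat\beta)$. Then $-\sum_{i\in B}\alpha_ix_i\in\partial G_B(\hat\beta)$, which gives the second claim.

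Finally, $|\alpha_i|\le\kappa\big(a_i+|x_i^\top\hat\beta_{/F}|+|x_i^\top(\hat\beta-\hat\beta_{/F})|\big)$. Square, sum over $F$, and use $\|X\|\le R$ and (5) with $B=\emptyset$. ∎

On $\mathcal G$, Assumptions 1 and 2 and the Cauchy–Schwarz inequality now give
$$
|qf_i^D-\mathrm{Err}_{\rm out}|\le C\|\hat\beta_{/i}-\hat\beta\|/\sqrt n\le C|\alpha_i|/\sqrt n.
$$
Since $\sum_i\alpha_i^2\le Ch_{[n]}\le Cn$, this proves (3).

### B.2 A product of dependent densities

Let $D'=(\xi_1',\dots,\xi_n')$ be an independent copy of $D$. Let $D^F$ be $D$ with $\xi_i$ replaced by $\xi_i'$ for every $i\in F$.

**Lemma 3.** For each $D\in\mathcal G$ and $i\in[n]$, let $\rho_i^D$ be a positive probability density with respect to $q$, depending measurably on $D$. Define
$$
W(D)\triangleq\sum_{F\subset[n]}\mathbb E_{D'}\left[\mathbf 1\{D^F\in\mathcal G\}\prod_{i\in F}\rho_i^D(\xi_i')\left(\frac{\rho_i^{D^F}(\xi_i')\,\rho_i^D(\xi_i)}{\rho_i^D(\xi_i')\,\rho_i^{D^F}(\xi_i)}-1\right)_+\right].\tag{6}
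$$
Then
$$
\mathbb E\left[\frac{\mathbf 1\{D\in\mathcal G\}}{W(D)}\prod_{i=1}^n\rho_i^D(\xi_i)\right]\le1.
$$

*Proof.* Let $\Pi_1,\dots,\Pi_n$ be independent Poisson processes of pairs $(\xi,\tau)$, $\tau>0$, with intensity $q(d\xi)\,d\tau$. Choose one point $(\xi_i,\tau_i)$ from each $\Pi_i$. Call the choice an *equilibrium* if $D=(\xi_i)_i$ lies in $\mathcal G$ and, for each $i$, the chosen point minimizes $\tau/\rho_i^D(\xi)$ over $\Pi_i$.

Let $N$ be the number of equilibria. With $1/\infty=0$, the sum of $1/N$ over all equilibria is at most one. We compute its expectation by applying the Mecke equation to each $\Pi_i$.

Substitute $\tau_i=t_i\rho_i^D(\xi_i)$. For $D\in\mathcal G$, the inserted points form an equilibrium exactly when each $\Pi_i$ has no point in $\{\tau<t_i\rho_i^D(\xi)\}$. This region has intensity $t_i$, so it is empty with probability $e^{-t_i}$. Therefore
$$
1\ge\mathbb E\Big[\mathbf 1\{D\in\mathcal G\}\prod_i\rho_i^D(\xi_i)\cdot\tilde{\mathbb E}_D(1/N)\Big].
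$$
Under $\tilde{\mathbb E}_D$, the $t_i$ are independent standard exponentials. Given them, the $i$th process consists of $(\xi_i,\tau_i)$ and an independent Poisson process restricted to $\{\tau\ge t_i\rho_i^D(\xi)\}$. By Jensen's inequality, it suffices to show $\tilde{\mathbb E}_DN\le W(D)$.

Consider an equilibrium that uses other points $(\xi_i',\tau_i')$ exactly for $i\in F$. Then $D^F\in\mathcal G$. For $i\in F$, the point $(\xi_i',\tau_i')$ lies in the restricted region and does at least as well as $(\xi_i,\tau_i)$ under $\rho_i^{D^F}$. That is,
$$
t_i\rho_i^D(\xi_i')\le\tau_i'\le t_i\rho_i^D(\xi_i)\,\rho_i^{D^F}(\xi_i')/\rho_i^{D^F}(\xi_i).
$$
The length of this interval is $t_i$ times the $i$th factor in (6). Integrate over $(\xi_i',\tau_i')_{i\in F}$, use $\tilde{\mathbb E}_Dt_i=1$, and sum over $F$. ∎

### B.3 A leave-one-out sum is an average of martingales

Let $\zeta_1,\dots,\zeta_m$ be independent with common law $\mu$. For each nonempty $B\subset[m]$, let $g_B$ be a function of finite $\psi_2(\mu)$ norm that is determined by $(\zeta_j)_{j\notin B}$. Suppose $g_{[m]}=0$. Given an ordering of $[m]$, let $B_j$ be the set of its first $\min(2^j,m)$ elements. Write $\langle\cdot\rangle$ for the average over all orderings.

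**Lemma 4.** Define
$$
S\triangleq\frac1m\sum_{i=1}^m\big(g_{\{i\}}(\zeta_i)-\mu g_{\{i\}}\big),\qquad\mathcal V\triangleq\sum_{0\le j<\log_2m}2^{-j}\big\langle\|g_{B_j}-g_{B_{j+1}}\|_{\psi_2(\mu)}^2\big\rangle.
$$
There is an absolute constant $C_0$ such that $\mathbb E\exp(\theta S-C_0\theta^2\mathcal V)\le1$ for all $\theta$.

*Proof.* Let $\bar g_B\triangleq g_B-\mu g_B$. Let $S_k$ be the average of $\bar g_B(\zeta_i)$ over all pairs with $|B|=k$ and $i\in B$. Then $S_1=S$ and $S_m=0$.

Fix an ordering, and put $B_{-1}=\emptyset$ and $I_j\triangleq B_j\setminus B_{j-1}$. For $0\le j<\log_2m$ we have $|I_j|\ge2^{j-1}$. Define
$$
\Delta_j\triangleq\frac1{|I_j|}\sum_{i\in I_j}(\bar g_{B_j}-\bar g_{B_{j+1}})(\zeta_i).
$$
Then $\langle\Delta_j\rangle=S_{|B_j|}-S_{|B_{j+1}|}$, so $\langle\sum_j\Delta_j\rangle=S$.

The variables outside $B_j$ determine $g_{B_j}-g_{B_{j+1}}$ and every $\Delta_{j'}$ with $j'>j$. Given these variables, $\Delta_j$ is an average of independent centered sub-Gaussian terms. Integrating over $I_0,I_1,\dots$ in turn gives
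$$
\mathbb E\exp\Big(\theta\sum_j\Delta_j-C_0\theta^2\sum_j2^{-j}\|g_{B_j}-g_{B_{j+1}}\|_{\psi_2(\mu)}^2\Big)\le1.
$$
Average over the orderings and apply Jensen's inequality. ∎

### B.4 Proof of (4)

Let $|s|\le s_0$, where $s_0$ is a small constant. Assumption 2 implies $|\phi(y,z)|\le2(a(y)^2+z^2)$. By Lemma 2, for $D\in\mathcal G$ the number $\Lambda_i\triangleq\log q(e^{sf_i^D})$ satisfies
$$
-C|s|\le\Lambda_i\le s\,qf_i^D+Cs^2.
$$
We apply Lemma 3 with $\rho_i^D\triangleq\exp(sf_i^D-\Lambda_i)$, for which
$$
\log\prod_i\rho_i^D(\xi_i)\ge snV_1-Cns^2.\tag{7}
$$

To bound $W$, fix $F$ with $|F|=m\ge1$ and let $\mathcal A\triangleq\{D\in\mathcal G,\ D^F\in\mathcal G\}$. Mark the quantities computed from $D^F$ with a prime. The fit $\hat\beta_{/F}$ is the same for both datasets. Put $H\triangleq h_F+h_F'\ge m$, and let $\Gamma_F$ be the product in (6).

**Step 1: bounding the product.** For $B\subset F$ let $w_B\triangleq\hat\beta_{/B}-\hat\beta'_{/B}$, so that $w_F=0$. For $i\in F$ define
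$$
d_i\triangleq|x_i^\top w_{\{i\}}|+|x_i'^\top w_{\{i\}}|,\qquad b_i\triangleq a_i+a_i'+\sum_{x\in(x_i,\,x_i')}\big(|x^\top\hat\beta_{/i}|+|x^\top\hat\beta'_{/i}|\big).
$$
On $\mathcal A$ we have $\sum_{i\in F}b_i^2\le CH$. For example, Lemma 2 gives
$$
|x_i'^\top\hat\beta_{/i}|\le|x_i'^\top\hat\beta_{/F}|+|x_i'^\top(\hat\beta-\hat\beta_{/F})|+C|\alpha_i|.
$$
The squares sum to at most $CH$, by (5), Lemma 2 and the norm bound on the design matrix of $D^F$. The other three terms are handled in the same way.

The normalizing constants cancel in the ratio in (6). By Assumption 2, the logarithm of that ratio is at most $|s|b_id_i\le|s|b_i^2$. Also $\rho_i^D(\xi_i')\le e^{C|s|b_i^2}$. Since $(e^t-1)_+\le|t|e^{|t|}$, the $i$th factor is at most $|s|b_id_ie^{C|s|b_i^2}$. By the AM–GM inequality, on $\mathcal A$,
$$
\Gamma_F\le|s|^me^{C|s|H}(CH/m)^{m/2}\,Y^m,\qquad Y\triangleq\frac1m\sum_{i\in F}d_i.\tag{8}
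$$

**Step 2: bounding $Y$.** Condition on $D_{/F}$. Apply Lemma 4 to the pairs $\zeta_i=(\xi_i,\xi_i')$, $i\in F$, with
$$
g_B(\xi,\xi')\triangleq|x^\top w_B|+|x'^\top w_B|.
$$
By Assumption 1, $\|g_B-g_{B'}\|_{\psi_2}\le2\kappa\|w_B-w_{B'}\|/\sqrt n$. On $\mathcal A$, Lemma 2 gives
$$
\|w_B-w_\emptyset\|^2\le C\sum_{i\in B}(\alpha_i^2+\alpha_i'^2).
$$
The right side is at most $CH$, and its average over $|B|=k$ is at most $CkH/m$. Hence, on $\mathcal A$,
$$
\mathcal V\le\frac{CH\log(2m)}{mn},\qquad\mu g_{\{i\}}\le\frac{C\|w_{\{i\}}-w_F\|}{\sqrt n}\le C\sqrt{H/n}.
$$
Choose $\theta\triangleq\sqrt{mn/\log(2m)}$ and let $\mathcal E\triangleq\theta S-C_0\theta^2\mathcal V$, so that $\mathbb Ee^{\mathcal E}\le1$. Since $\sqrt{mH}\le H$, we get $\theta Y\le\mathcal E+CH$ on $\mathcal A$. With $U\triangleq H+\mathcal E_+$, (8) becomes
$$
\Gamma_F\le\Big(C|s|\sqrt{\frac{m\log(2m)}n}\Big)^m(U/m)^{3m/2}e^{C|s|U}.
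$$

**Step 3: taking expectations.** On $\mathcal A$ we have $\|\hat\beta_{/F}\|\le C\sqrt n$, and this inequality depends only on $D_{/F}$. When it holds, $H$ is conditionally a sum of $m$ independent terms with bounded sub-exponential norms. So there is a constant $\eta\in(0,\frac14]$ with $\mathbb E[\mathbf 1_{\mathcal A}e^{4\eta H}]\le2^m$.

Also $\mathbb Ee^{4\eta\mathcal E_+}\le2$, so the Cauchy–Schwarz inequality gives $\mathbb E[\mathbf 1_{\mathcal A}e^{2\eta U}]\le2^m$. We have $(U/m)^{3m/2}\le C^me^{\eta U}$, and we take $s_0$ small enough that $e^{C|s|U}\le e^{\eta U}$. Summing over $F$ with $\binom nm\le(en/m)^m$ yields
$$
\mathbb E[\mathbf 1_{\mathcal G}W]\le1+\sum_{m=1}^n\Big(\frac{C_1ns^2\log(2m)}m\Big)^{m/2}.\tag{9}
$$

**Step 4: choosing $s$.** Take $|s|=c\sqrt{u/(n\log(eu))}$ with $c\le s_0$ and $C_1c^2\le1$. The base of the $m$th term in (9) is then at most $u\log(2m)/(m\log(eu))$.

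- For $m\ge32u$ the base is at most $(\log64)/32<\frac14$, so these terms sum to at most one.
- For $m<32u$ the term is at most $(5u/m)^{m/2}\le e^{5u/(2e)}\le e^u$.

Hence $\mathbb E[\mathbf 1_{\mathcal G}W]\le2+32ue^u\le e^{5u}$.

Apply Markov's inequality to this bound and to Lemma 3. Outside an event of probability $2e^{-u}$, $D\in\mathcal G$ implies $\prod_i\rho_i^D(\xi_i)\le e^uW\le e^{7u}$. Then (7) gives $snV_1\le7u+Cns^2\le Cu$. Using both signs of $s$ proves (4), and with it Theorem 1. ∎

## C Proof of Corollary 2

Every $r_\lambda$ satisfies Assumption 3. On $\mathcal G$, all fits for all $\lambda$ have norm at most $C\sqrt n$ by Lemma 2. Adding the strong convexity inequalities of two objectives at their minimizers gives
$$
\nu\|\hat\beta_{/B}^\lambda-\hat\beta_{/B}^{\lambda'}\|^2\le2\sup_{\|\beta\|\le C\sqrt n}\sum_{k=1}^d|\lambda_k-\lambda_k'|\,r_k(\beta)\le Cn^{A+2}\|\lambda-\lambda'\|_\infty.
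$$
Round $\lambda$ to a grid of mesh $n^{-A-4}$. Every fit moves by at most $C/n$. On $\mathcal G$, all $a_i$ and all predictions at the $x_i$ are at most $C\sqrt n$ in absolute value. So LO and $\mathrm{Err}_{\rm out}$ change by at most $C/\sqrt n$.

The grid has $\log M\le Cd\log n$. Apply Corollary 1 to it with $\varepsilon=1/(2n)$, and use Lemma 1. ∎

## D Regularizers with prescribed fits

Both lower bounds use the following construction.

**Lemma 5.** Let $\mathcal T$ be a finite set of vectors and $P$ an orthogonal projection. Let $w$ be a map on $\mathcal T$ such that, for all $t\ne t'$ in $\mathcal T$,
$$
P(t-t')\ne0,\qquad\|w(t)-w(t')\|\le\|P(t-t')\|,\qquad|(t-t')^\top w(t)|\le\tfrac14\|P(t-t')\|^2.
$$
Then there is an infinitely differentiable $\frac15$-strongly convex $r$ such that, for every $t\in\mathcal T$, the minimizer of $r(\beta)-t^\top\beta$ is $\beta_t\triangleq\frac12(Pt+w(t))$.

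*Proof.* Let $Q_t(\beta)\triangleq t^\top\beta-\frac14\|Pt\|^2+\frac1{10}\|\beta-\beta_t\|^2$. For $t'\ne t$,
$$
\begin{aligned}
Q_t(\beta_t)-Q_{t'}(\beta_t)&=\tfrac14\|P(t-t')\|^2+\tfrac12(t-t')^\top w(t)-\tfrac1{10}\|\beta_t-\beta_{t'}\|^2\\
&\ge\big(\tfrac14-\tfrac18-\tfrac1{10}\big)\|P(t-t')\|^2>0.
\end{aligned}
$$
So $\max_{t'}Q_{t'}$ is $\frac15$-strongly convex and equals $Q_t$ near $\beta_t$. Its gradient at $\beta_t$ is $t$. Let $r$ be its convolution with a smooth symmetric probability density of small enough support. This preserves strong convexity and these finitely many gradients. ∎

## E Proof of Theorem 2

Let $y,\sigma$ be fair signs and let $j$ be uniform on $[n]$, all independent. Put $x\triangleq(y/\sqrt n,\ \sigma e_j)$, where $e_j$ is the $j$th basis vector of $\mathbb R^n$, and write $\beta=(\beta_0,\beta')$. The stated moment conditions hold, and $\mathrm{Err}_{\rm out}=-\hat\beta_0/\sqrt n$.

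On a dataset $E$ the total loss is $-|E|\beta_0/\sqrt n-t(E)^\top\beta'$, where
$$
t(E)\triangleq\sum_{i\in E}y_i\sigma_ie_{j_i}\in\mathcal T\triangleq\{t\in\mathbb Z^n:\|t\|_1\le n\}.
$$

Let $m\triangleq\lfloor(M-2)/2\rfloor\ge M/5$. Choose $h\in\{1,\dots,m\}^n$ taking each value at most $2n/m$ times. For $1\le l\le m$ let $v_l\triangleq\sqrt{m/(2n)}\sum_{j:h_j=l}e_j$, and put $v_{-l}\triangleq-v_l$ and $v_0\triangleq0$. These vectors have norm at most one. We read their indices modulo $2m+1$.

For each residue $k$ define $w_k(t)\triangleq\frac14v_{k-h^\top t}$. Distinct points of $\mathcal T$ are at distance at least one, so Lemma 5 applies with $P=I$. Call the resulting function $\tilde r_k$. With $\gamma\triangleq\frac1{16}\sqrt{m/(2n)}$, the library consists of the $2m+2$ regularizers
$$
r_k(\beta)\triangleq\tfrac12\beta_0^2+\tilde r_k(\beta'),\qquad r_*(\beta)\triangleq\tfrac12(\beta_0-\gamma\sqrt n)^2+\|\beta'\|^2.
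$$
Each has $\|\hat\beta'_{/1}\|\le\frac12\|t(D_{/1})\|+\frac18$, and $\mathbb E\|t(D_{/1})\|^2=n-1$. So the variance term in $C_v$ is at most one, and $C_v$ is bounded by an absolute constant.

Compare with the reference fit $(|E|/\sqrt n,\ t(E)/2)$. Its out-of-sample error is $-1$. Call its leave-one-out error $\mathrm{LO}_0$. Then
$$
\mathrm{LO}(r_*)=\mathrm{LO}_0-\gamma,\qquad\mathrm{Err}_{\rm out}(r_*)=-1-\gamma,\qquad\mathrm{Err}_{\rm out}(r_k)=-1\ \text{ for all }k.
$$

Given $D$, take $k\equiv h^\top t(D)$. Then $k-h^\top t(D_{/i})\equiv y_i\sigma_ih_{j_i}$, so $w_k(t(D_{/i}))=\frac14y_i\sigma_iv_{h_{j_i}}$. This raises every held-out margin $y_ix_i^\top\hat\beta_{/i}$ by $\frac18\sqrt{m/(2n)}=2\gamma$. Thus $\mathrm{LO}(r_k)=\mathrm{LO}_0-2\gamma$. So LO never selects $r_*$, and the regret equals $\gamma$. ∎

## F Proof of Theorem 3

Put $u\triangleq\log M$. All constants in this section are absolute, and $o(1)$ is uniform over the allowed $M$ as $n\to\infty$.

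### F.1 The distribution

Choose unit vectors $\chi_\omega\in\mathbb R^{64n^3}$, indexed by $\omega\in\{\pm1\}^n$, with $|\chi_\omega^\top\chi_{\omega'}|\le1/(4n)$ for $\omega\ne\omega'$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $4^ne^{-2n}<1$.

Let $y$ be a fair sign, let $\omega$ be independent and uniform, and set
$$
x\triangleq\big(y/\sqrt n,\ \omega/\sqrt n,\ \chi_\omega\big).
$$
Then $\|x\|^2\le3$, and the first two parts satisfy the $\psi_2$ bound in Assumption 1.

For the third part, fix a unit vector $v$, and suppose $N$ of the $\chi_\omega$ have $|\chi_\omega^\top v|>n^{-1/2}$. Summing them with suitable signs gives $N^2/n\le N+N^2/(4n)$, so $N\le4n/3$. Hence, for large $n$,
$$
\mathbb E\exp\big(n(\chi_\omega^\top v)^2/2\big)\le e^{1/2}+\tfrac{4n}3\,2^{-n}e^{n/2}\le2.
$$
So Assumption 1 holds. Assumption 2 holds by Example 1.

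### F.2 From a stable map to a regularizer

Let $v_i\triangleq y_i\omega_i$. These are independent and uniform on $\{\pm1\}^n$. For a dataset $E$ let $T(E)\triangleq\sum_{i\in E}v_i$. Let $w(E)\in\mathbb R^n$ be a function of $T(E)$ with $\|w\|\le\sqrt n$. For a constant $A$, call a dataset $D$ of size $n$ *good for $w$* if:

1. the $\omega_i$ are distinct, and $\|\sum_{i\in B}v_i\|^2\le An|B|$ for all $B$;
2. $\|w(D)-w(D_{/B})\|^2\le A|B|$ for all $B$;
3. $|v_i^\top w(D)|\le\sqrt n$ for all $i$.

**Lemma 6.** There are $\epsilon=\epsilon(A)\in(0,1)$ and a regularizer $r_w$, satisfying Assumption 3 with $\nu=\frac15$ and $\kappa=\kappa(A)$, with the following properties. On every dataset, $\mathrm{Err}_{\rm out}(r_w)\ge1$. On every good dataset,
$$
\mathrm{LO}(r_w)=1-\frac\epsilon{2n^{3/2}}\sum_iv_i^\top w(D_{/i})-\frac1{2n}\sum_{i\ne j}y_iy_j\chi_{\omega_i}^\top\chi_{\omega_j}.\tag{10}
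$$

*Proof.* In this proof $C$ depends on $A$. The regularizer constrains the first coordinate of $\beta$ to be zero. The other features are independent of $y$, so Jensen's inequality gives $\mathrm{Err}_{\rm out}\ge1$. We now work with the remaining coordinates. If there is no good dataset, use a ridge penalty on them.

Otherwise let $E$ range over the good datasets and their single deletions, viewed as sets. Put
$$
t(E)\triangleq\Big(T(E)/\sqrt n,\ \sum_{i\in E}y_i\chi_{\omega_i}\Big),
$$
and let $P$ project on the second part.

Take two different such sets $E\subset D$ and $E'\subset D'$, with $D,D'$ good, and let $k\triangleq|E\triangle E'|\ge1$. The Gram matrix of at most $2n$ distinct $\chi_\omega$ has smallest eigenvalue at least $\frac12$. Therefore
$$
\|P(t(E)-t(E'))\|^2\ge k/2.
$$

We have $|D\triangle D'|\le3k$. By condition 2, the vectors $w(E),w(E'),w(D),w(D')$ all lie within $C\sqrt k$ of $w(D\cap D')$. For $B=E\setminus E'\subset D$, conditions 1 and 3 give
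$$
\frac1{\sqrt n}\Big|\sum_{i\in B}v_i^\top w(E)\Big|\le k+\sqrt{Ak}\,\|w(E)-w(D)\|\le Ck.
$$
The same bound holds for $B=E'\setminus E$, using $D'$ in place of $D$. So for small $\epsilon$, Lemma 5 applies to the map $(\epsilon w,0)$. It yields a function $r$ for which $r(\beta)-t(E)^\top\beta$ is minimized at
$$
\beta(E)\triangleq\tfrac12\Big(\epsilon w(E),\ \sum_{i\in E}y_i\chi_{\omega_i}\Big).
$$

By conditions 2 and 3, $|v_i^\top w(E)|\le C\sqrt n$ for every observation $i$ of $D$. Its margin under $\beta(E)$ is therefore at most $\frac12(C\epsilon+\frac54)$, which is less than one for small $\epsilon$. So near $\beta(E)$ the total hinge loss on $E$ equals $|E|-t(E)^\top\beta$. By convexity, $\beta(E)$ solves (1). The held-out margin is also less than one, which gives (10).

Finally, for a good $D$, the minimizer of $r$ is within $5\|t(D)\|\le C\sqrt n$ of $\beta(D)$, and $\|\beta(D)\|\le C\sqrt n$. ∎

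### F.3 Rounding at many resolutions

Define
$$
J\triangleq\lfloor\tfrac18\log_2u\rfloor,\qquad K\triangleq2^J\le u^{1/8},\qquad L\triangleq\lfloor u/(2J)\rfloor.
$$
Then $J\to\infty$ and $LJ^2\le n$. Choose $LJ$ disjoint blocks of $J$ coordinates in $[n]$. Give each block $b$ a scale $k_b\in\{2,4,\dots,K\}$, with $L$ blocks per scale. A subscript $b$ on a vector denotes its restriction to the block.

For each block, let $\varphi_b$ be the density of $N(0,Jk_bI_J)$. Let $\Pi_b$ be a Poisson process of pairs $(c,\tau)\in\mathbb R^J\times(0,\infty)$ with Lebesgue intensity, independent of everything else. For a dataset $E$, give each point the *score* $\tau/\varphi_b(c-T_b(E))$, and let $c_b(E)$ be the location of the point with the lowest score. Define
$$
w_b(E)\triangleq\frac1{J\sqrt L}\,\mathrm{Proj}_b\big(c_b(E)-T_b(E)\big),
$$
where $\mathrm{Proj}_b$ projects on the centered ball of radius $3J\sqrt{k_b}$. Set $w=0$ outside the blocks. Then $\|w_b\|^2\le9k_b/L$ and $\|w\|^2\le18K\le n$.

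Given $D$, the scores in block $b$ form a Poisson process $t_1<t_2<\cdots$ of rate one. The offsets $N_l\triangleq c_l-T_b(D)$ of the corresponding points are independent with density $\varphi_b$, and are independent of the scores. Let
$$
G_b\triangleq\{t_2>2t_1,\ \|N_1\|\le2J\sqrt{k_b}\},\qquad G\triangleq\bigcap_bG_b.
$$
The probability of $G_b$ given $D$ does not depend on $D$, and it is at least $\frac12\cdot\frac34$. Hence
$$
\mathbb P(G\mid D)=\mathbb P(G)\ge(3/8)^{LJ}\ge M^{-1/2}.\tag{11}
$$
Let $\mathbb Q\triangleq\mathbb P(\cdot\mid G)$. Under $\mathbb Q$, the dataset has its original law, and the pairs $((v_{i,b})_i,\Pi_b)$ remain independent across blocks.

**Lemma 7.** There is an absolute $A$ such that, with $\mathbb Q$-probability $1-o(1)$, $D$ is good for $w$ and
$$
\frac1n\sum_iv_i^\top w(D_{/i})\ge\tfrac12J\sqrt L.\tag{12}
$$

*Proof.* Condition 1 fails with probability at most $n^22^{-n}+e^{-n}$, by Lemma 1 applied to the vectors $v_i/\sqrt n$.

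*Condition 3.* Under $\mathbb Q$ and given $D$, the terms $v_{i,b}^\top w_b(D)$ are independent, symmetric and bounded by $2\sqrt{Jk_b/L}$. By Hoeffding's inequality, condition 3 fails with probability at most $2n\exp(-n/(16JK))=o(1)$.

*Switches.* Fix a nonempty $B$, and let $Z_b\triangleq\sum_{i\in B}v_{i,b}$. Say that block $b$ *switches* if $c_b(D_{/B})\ne c_b(D)$. Deleting $B$ multiplies the score $t_l$ by $\exp(N_l^\top Z_b/(Jk_b))$ and by a factor common to all points. On $G_b$, a switch therefore requires some $l\ge2$ with
$$
2t_1<t_l\le t_1\exp\big((N_1-N_l)^\top Z_b/(Jk_b)\big).
$$
Given $D$, the expected number of such $l$ under $\mathbb P$ is $\mathbb E(e^g-2)_+$. Here $g\sim N(0,2\varsigma^2)$ and $\varsigma^2\triangleq\|Z_b\|^2/(Jk_b)$.

Since $(e^g-2)_+\le Cg^4e^g$, we get $\mathbb P(G_b,\ b\text{ switches}\mid D)\le C\varsigma^4$ when $\varsigma\le1$. This bound is trivial when $\varsigma>1$. As $\mathbb E\|Z_b\|^4\le3J^2|B|^2$,
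$$
\mathbb Q(b\text{ switches})\le C|B|^2/k_b^2.
$$
Let $S_B\triangleq\sum_b(k_b/L)\mathbf 1\{b\text{ switches}\}$. Summing over the dyadic scales,
$$
\mathbb E_{\mathbb Q}S_B\le\sum_k\min(k,\,C|B|^2/k)\le C|B|.
$$

By Hoeffding's inequality, $S_B$ exceeds its mean by more than one with probability at most $e^{-L/K^2}$. Also $\mathbb E\exp(\sum_b\|Z_b\|^2/(4|B|))\le2^{LJ^2/2}$. So $\sum_b\|Z_b\|^2>4LJ^2|B|$ has probability at most $e^{-LJ^2/2}$.

Since $\log n\le\sqrt u$, there are at most $(n+1)^K\le e^{2u^{5/8}}$ sets with $|B|\le K$. On the other hand, $L/K^2\ge cu^{3/4}/\log u$. Hence, with probability $1-o(1)$,
$$
S_B\le C|B|\quad\text{and}\quad\sum_b\|Z_b\|^2\le4LJ^2|B|\qquad\text{whenever }1\le|B|\le K.\tag{13}
$$

*Condition 2.* Projections are 1-Lipschitz. So for $|B|\le K$, (13) gives
$$
\|w(D)-w(D_{/B})\|^2\le\frac{\sum_b\|Z_b\|^2}{J^2L}+36S_B\le C|B|.
$$
For $|B|>K$, the left side is at most $72K\le72|B|$.

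*The gain.* Take $B=\{i\}$. If block $b$ does not switch, then on $G_b$ neither projection is active, and
$$
w_b(D_{/i})-w_b(D)=\frac{v_{i,b}}{J\sqrt L}.
$$
Such a block contributes $1/\sqrt L$ to $v_i^\top(w(D_{/i})-w(D))$. A switching block contributes at least $-6\sqrt{Jk_b/L}$. By (13),
$$
v_i^\top\big(w(D_{/i})-w(D)\big)\ge J\sqrt L-7\sqrt{JL}\,S_{\{i\}}\ge(1-o(1))J\sqrt L.
$$
By condition 1, $|\frac1n\sum_iv_i^\top w(D)|\le\sqrt{18AK}=o(J\sqrt L)$. This proves (12). ∎

### F.4 The library

Take $M-1$ independent copies of the family $(\Pi_b)_b$, and let $w^1,\dots,w^{M-1}$ be the resulting maps. Given $D$, their events $G$ are independent, with a probability that does not depend on $D$. By (11), at least one occurs with probability $1-o(1)$. Conditionally on the index of the first success, $D$ and that copy have joint law $\mathbb Q$.

By Lemma 7 and Fubini's theorem, we can fix the Poisson processes so that, with probability $1-o(1)$ over $D$, there is an $l$ for which $D$ is good for $w^l$ and (12) holds. The regularizers $r_{w^l}$ are now deterministic.

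Given distinct $\omega_i$, the last term of (10) has mean zero and variance at most $1/(32n^2)$. Put $\gamma\triangleq\frac\epsilon{10}J\sqrt{L/n}<1$. By (10) and (12), with probability $1-o(1)$,
$$
\min_l\mathrm{LO}(r_{w^l})\le1-\tfrac\epsilon4J\sqrt{L/n}+n^{-1/2}\le1-2\gamma.
$$

Complete the library with the regularizer $r_*$ that is zero at $(\gamma\sqrt n,0,0)$ and infinite elsewhere. It satisfies Assumption 3, and $\mathrm{LO}(r_*)=\mathrm{Err}_{\rm out}(r_*)=1-\gamma$.

With probability $1-o(1)$, every minimizer of LO is therefore one of the $r_{w^l}$, whose out-of-sample error is at least one. The regret is at least $\gamma\ge c\sqrt{u\log u/n}$. ∎
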